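\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\wt}{\widetilde}
\newcommand{\Nsw}{N_{\mathrm{switch}}^{\mathrm{gl}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Regret}{Regret}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{An Elementary Analysis for Linear Markov Decision Process\\ with Low Switching Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When policies are expensive to deploy, a reinforcement learning algorithm should change its policy only rarely. For the linear Markov Decision Process (MDP) with dimension $d$, horizon $H$ and $K$ episodes, \citet{gao} gave an algorithm with $\wt O(\sqrt{d^3H^4K})$ regret and $O(dH\log K)$ global switching cost. We prove their theorem in about two pages, for the same algorithm and with the same logarithmic factors. The only concentration result we quote is Hoeffding's lemma. The regression error is bounded by rounding its direction together with the value function, so no self-normalized or vector-valued martingale inequality is needed. A single trace computation then bounds both the number of policy changes and the sum of the delayed bonuses. All constants are explicit.
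\end{abstract}

\section{Introduction}

In clinical trials, recommender systems and other applications of reinforcement learning (RL), running a fixed policy is much cheaper than deploying a new one. This motivates algorithms with a \emph{low switching cost}, which \citet{bai} introduced for tabular RL. For the linear MDP \citep{yang,jin}, \citet{gao} showed that optimistic least-squares value iteration (LSVI) keeps its regret guarantee if the policy is updated only when a covariance matrix has doubled in some direction. This happens $O(dH\log K)$ times.

The algorithm is simple, but its analysis is long once the imported lemmas are included. There are two reasons.
\begin{enumerate}
\item \textbf{Two layers of concentration}: The covariance matrix and the regression target both depend on the data. The first dependence is handled by the self-normalized inequality of \citet{aps}. The second is handled by a covering argument built on top of that inequality \citep{jin}.
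\item \textbf{Two potential arguments}: The delayed bonuses are compared with up-to-date bonuses, which are summed by the elliptical potential lemma. The policy changes are counted by a separate argument about determinants.
\end{enumerate}

We show that one argument suffices in each case. This paper makes the following contributions.
\begin{itemize}
\item We give a self-contained proof of the main theorem (Theorem~1) of \citet{gao}. The value function already has $d^2+d$ parameters that must be discretized. Adding $d$ more, for the direction in which the error is measured, changes only a constant and reduces all concentration to the scalar Azuma--Hoeffding inequality.
\item We bound the sum of the squared delayed confidence widths directly, and observe that this sum is itself an upper bound on the number of updates. No comparison of delayed and up-to-date bonuses is made, and no separate counting lemma is needed.
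\item The proof applies to the algorithm as printed. Its estimates are not truncated below, and an update may reach only some of the $H$ levels during the episode in which it occurs.
\end{itemize}
The lower bound of \citet{gao} and their corollary on local switching cost are separate results, which we do not revisit.

\section{Related Work}

Switching costs in tabular RL were studied by \citet{bai} and \citet{zhang}. Concurrently with \citet{gao}, \citet{wzg} obtained the same rates for linear MDP using the determinant-doubling rule of \citet{aps}. Both papers build on the analysis of \citet{jin}. Later work improved the regret with more elaborate algorithms \citep{he} and treated more general models \citep{qiao,zhao}.

From \citet{jin} we keep the induction that proves optimism and the idea of a union bound over a parametrized class of value functions. Their concentration step, like that of \citet{wwdk}, uses a self-normalized inequality. Analyzing least squares by a scalar martingale inequality and a discretization is familiar from general function approximation \citep{russo,wsy}; see also the exposition of a fully adaptive version of LSVI by \citet{foster}. Our Lemma~\ref{lem:reg} applies this idea directly to the normal equations of ridge regression, which avoids any comparison of squared losses.

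The inequality between trace and log-determinant behind Lemma~\ref{lem:trace} is also known. It appears for matrix increments in \citet[Lemma~6]{as}, and for lazily updated bonuses in \citet[Lemmas~35--36]{zca}, who count their updates separately. \citet{zhoua} gave a short eigenvalue proof of the update count for the spectral rule considered here, along with the comparison of delayed and up-to-date widths. \citet{zhao} and \citet{zhoub} make the accumulated squared width the update criterion. In particular, \citet{zhoub} points out that this quantity is a trace which dominates the spectral statistic and also governs the regret. He bounds the number of updates first and deduces a bound on the total trace. Under the spectral rule one block can have trace of order $d$ at each level, so we argue in the opposite order.

The individual devices we use therefore have precedents. The shortest earlier route to the theorem that we know combines the counting argument of \citet{zhoua} with the regret analysis of \citet{jin}. That route still has both layers of concentration and both potential arguments.

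\section{Preliminaries}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $A\preccurlyeq B$ when $B-A$ is positive semidefinite. Logarithms are natural. Let $\clip(y)=\min\{\max\{y,0\},H\}$.

\subsection{Markov Decision Process}
An episodic MDP has states $\mathcal S$, actions $\mathcal A$, transition kernels $\Prob_h$ and rewards $r_h:\mathcal S\times\mathcal A\to[0,1]$ for $h\in[H]$. Write $\Prob_hV(x,a)=\E_{x'\sim\Prob_h(\cdot\mid x,a)}V(x')$. The values of a deterministic policy $\pi$ and the optimal values lie in $[0,H]$. They are determined by $V^\pi_{H+1}=V^*_{H+1}=0$ and
\[
V_h^\pi(x)=(r_h+\Prob_hV_{h+1}^\pi)(x,\pi(x,h)),\qquad
Q_h^*=r_h+\Prob_hV_{h+1}^*,\qquad V_h^*(x)=\max_aQ_h^*(x,a).
\]
As usual, maxima over actions are taken to be attained and measurable, which is automatic for finite $\mathcal A$. Ties are broken by a fixed rule.

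In episode $k\in[K]$ the environment chooses $x_1^k$, possibly depending on the past. The agent follows a policy $\pi_k$ and observes $x_1^k,a_1^k,\dots,x_H^k,a_H^k,x_{H+1}^k$ together with the rewards. We set
\[
\Regret(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi_k}(x_1^k)\big].
\]

\subsection{Linear Markov Decision Process}
In a linear MDP there are a known map $\phi:\mathcal S\times\mathcal A\to\R^d$, unknown vectors $\theta_h$ and unknown $\R^d$-valued measures $\mu_h$ such that
\[
r_h(x,a)=\phi(x,a)^\top\theta_h,\qquad \Prob_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot).
\]
The normalization is $\|\phi(x,a)\|\le1$, $\|\theta_h\|\le\sqrt d$, and $\|\mu_h(X)\|\le\sqrt d$ for measurable $X\subseteq\mathcal S$.\footnote{The last condition follows from the usual bound $\sqrt d$ on the norm of the total mass of $\mu_h$ (total variation, for signed measures). \citet{gao} print it for single states, but the lemmas they import from \citet{jin} use the bound on total mass. Appendix~\ref{app:norm} shows that the theorem is false if only single states are constrained.}
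For $V:\mathcal S\to[0,H]$ put $\theta_h[V]=\theta_h+\int V\,d\mu_h$. Since $\int V\,d\mu_h=\int_0^H\mu_h(\{V>t\})\,dt$, we have
\begin{equation}\label{eq:linear}
r_h+\Prob_hV=\phi^\top\theta_h[V],\qquad \|\theta_h[V]\|\le2H\sqrt d.
\end{equation}
The proof uses linearity only through \eqref{eq:linear}.

\subsection{Switching Cost}
The global switching cost is $\Nsw=\sum_{k=1}^{K-1}\mathbb I\{\pi_k\ne\pi_{k+1}\}$.

\section{Algorithm and Result}

Write $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$. For $k\in[K+1]$, define the covariance matrix, the confidence width, and the ridge estimate for a target $V$ by
\begin{gather*}
\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad
b_h^k(x,a)=\big\|(\Lambda_h^k)^{-1/2}\phi(x,a)\big\|\in[0,1],\\
w_h^k[V]=(\Lambda_h^k)^{-1}\sum_{\tau<k}\phi_h^\tau\big[r_h(x_h^\tau,a_h^\tau)+V(x_{h+1}^\tau)\big].
\end{gather*}
Algorithm~\ref{alg} is the algorithm of \citet{gao} with their choice $\lambda=1$ of regularization. They write the test as $(\Lambda_h^s)^{-1}\not\preccurlyeq2(\Lambda_h^k)^{-1}$. This is equivalent, since inversion reverses the order of positive definite matrices.

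\begin{algorithm}[ht]
\caption{LSVI with low global switching cost \citep{gao}}\label{alg}
\begin{algorithmic}[1]
\State $s\gets1$
\For{$k=1,\dots,K$}
\State $\wt V_{H+1}^k\gets0$
\For{$h=H,\dots,1$}
\State $\wt Q_h^k\gets\min\big\{\phi^\top w_h^k[\wt V_{h+1}^k]+\beta b_h^k,\ H\big\}$ and $\wt V_h^k\gets\max_a\wt Q_h^k(\cdot,a)$
\State \textbf{if} $\Lambda_h^k\not\preccurlyeq2\Lambda_h^s$ \textbf{then} $s\gets k$\label{line:test}
\State $Q_h^k\gets\wt Q_h^s$
\EndFor
\State Play episode $k$ with the policy $\pi_k$ that is greedy for $(Q_h^k)_{h\in[H]}$
\EndFor
\end{algorithmic}
\end{algorithm}

Call episode $k$ an \emph{update} if the assignment in line~\ref{line:test} is executed in it, and let $N$ be the number of updates. Let $s(k)$ be the value of $s$ when episode $k$ is played, and let $\wt\pi_k$ be the greedy policy for $(\wt Q_h^k)_{h\in[H]}$. Then
\begin{equation}\label{eq:policy}
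\pi_k=\wt\pi_{s(k)}\quad\text{whenever $k$ is not an update.}
\end{equation}
In an update, $\pi_k$ may mix old and new estimates, because the test is inside the loop over $h$. Our proof allows any policy in these episodes, so it also covers the version that updates all levels at once.

\begin{theorem}[Theorem 1 of \citealp{gao}, with explicit constants]\label{thm:main}
Let $c\ge20$, $p\in(0,1)$, $\iota=\log(2dKH/p)$ and $\beta=c\,dH\sqrt\iota$. On any linear MDP, with probability at least $1-p$, Algorithm~\ref{alg} satisfies
\[
\Regret(K)\le6c\sqrt{d^3H^4K\iota^2}.
\]
Moreover, $\Nsw\le4dH\log(K+1)$ on every run.
\end{theorem}

We fix these parameters from now on. Since $\iota>\log2$, we have $\sqrt\iota>3/4$ and $\beta\ge H+1$.

\section{Proof Sketch of Theorem~\ref{thm:main}}

The proof has three lemmas. We state them here and give complete proofs in Appendix~\ref{app:proof}.

\subsection{Regret Analysis}
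Let $\cV$ be the class of functions
\[
V_{v,A}(x)=\clip\Big(\beta\max_a\big\{v^\top\phi(x,a)+\|A\phi(x,a)\|\big\}\Big),
\]
where all entries of $v\in\R^d$ and $A\in\R^{d\times d}$ lie in $[-K,K]$.

\begin{lemma}\label{lem:reg}
There is an event $\mathfrak E$ of probability at least $1-p/2$ on which, for all $k\in[K]$, $h\in[H]$ and $V\in\cV$,
\[
\big|\phi^\top w_h^k[V]-(r_h+\Prob_hV)\big|\le\beta b_h^k\qquad\text{on }\mathcal S\times\mathcal A.
\]
\end{lemma}

After division by the width, and up to a small bias, the error is a sum of noise terms with weights $u^\top\phi_h^\tau$. The squares of these weights sum to at most one. If $u$ and $V_{v,A}$ were fixed in advance, the Azuma--Hoeffding inequality would apply. We therefore round the triple $(u,v,A)$ to a fixed grid.

The next lemma bounds the loss of a greedy policy by the widths it expects to meet. Define
\[
B_h^k(x)=\E_{\wt\pi_k}\Big[\sum_{i=h}^Hb_i^k(x_i,a_i)\,\Big|\,x_h=x\Big],
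\]
where the expectation is over a fresh trajectory, with $\wt\pi_k$ and the functions $b_i^k$ held fixed.

\begin{lemma}\label{lem:opt}
On $\mathfrak E$, we have $V_h^*\le\wt V_h^k\le V_h^{\wt\pi_k}+2\beta B_h^k$ for all $k\in[K]$ and $h\in[H+1]$.
\end{lemma}

\subsection{Switching Cost Analysis}
Let $z_h^k=b_h^{s(k)}(x_h^k,a_h^k)\in[0,1]$ be the delayed width observed at level $h$ of episode $k$.

\begin{lemma}\label{lem:trace}
On every run,
\[
N\le\sum_{k=1}^K\sum_{h=1}^H(z_h^k)^2\le2dH\log(K+1).
\]
\end{lemma}

Between two updates, the sum of the squared widths at one level is the trace of a matrix whose eigenvalues lie in $[0,2]$. This makes it at most twice the increase in $\log\det\Lambda_h$. An update requires an eigenvalue above one, and hence a trace above one. The switching bound follows at once, and the regret bound follows from Lemma~\ref{lem:opt}, Azuma--Hoeffding and Cauchy--Schwarz.

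\section{Conclusion and Future Works}
We have derived the regret and switching guarantees of \citet{gao} from one scalar tail bound, one backward induction and one trace computation.

\paragraph{Dependence on the Dimension}
Our proof still takes a union bound over the $d^2$ entries of the bonus matrix. This is why $\beta$ is of order $d$ rather than $\sqrt d$. Better regret is known for more elaborate algorithms \citep{he,zhao}, and it would be useful to have a comparably short analysis of one of them.

\appendix

\section{Upper Bound Proof}\label{app:proof}

\subsection{The regression error}

We use the following standard form of the Azuma--Hoeffding inequality.

\begin{fact}\label{fact:azuma}
Let $(\cF_\tau)$ be a filtration. For $\tau\in[n]$, let $g_\tau$ be bounded and $\cF_\tau$-measurable, let $Y_\tau\in[0,H]$ be $\cF_{\tau+1}$-measurable, and put $\xi_\tau=Y_\tau-\E[Y_\tau\mid\cF_\tau]$. Then for $y,\rho>0$,
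\[
\Pr\Big(\sum_\tau g_\tau\xi_\tau\ge y\ \text{ and }\ \sum_\tau g_\tau^2\le\rho\Big)\le\exp\Big(-\frac{2y^2}{\rho H^2}\Big).
\]
\end{fact}

\begin{proof}
Hoeffding's lemma \citep{hoeffding} states that $\E e^{t\xi}\le e^{t^2H^2/8}$ for all real $t$ if $\xi$ is centered and lies in an interval of length $H$. Applied conditionally to each term, it gives
$\E\exp\big(t\sum_\tau g_\tau\xi_\tau-\frac{t^2H^2}{8}\sum_\tau g_\tau^2\big)\le1$.
Take $t=4y/(\rho H^2)$ and use Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
For a level $h$ and a triple $(u,v,A)\in\R^d\times\R^d\times\R^{d\times d}$, write
\[
g_\tau=u^\top\phi_h^\tau,\qquad \xi_\tau=V_{v,A}(x_{h+1}^\tau)-\Prob_hV_{v,A}(x_h^\tau,a_h^\tau).
\]

\emph{The grid.} Consider the triples whose entries are multiples of $1/(8dK)$ in $[-K,K]$. A triple has $d^2+2d\le3d^2$ entries, and each takes $16dK^2+1\le(2dK)^5\le e^{5\iota}$ values. So there are at most $e^{15d^2\iota}$ grid triples. Let $\mathfrak E$ be the event that, for all grid triples and all $k\in[K]$, $h\in[H]$,
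\begin{equation}\label{eq:grid}
\sum_{\tau<k}g_\tau^2\le4\quad\Longrightarrow\quad\sum_{\tau<k}g_\tau\xi_\tau\le6dH\sqrt\iota .
\end{equation}
Apply Fact~\ref{fact:azuma} with $\cF_\tau$ the history up to and including $(x_h^\tau,a_h^\tau)$. Each instance of \eqref{eq:grid} fails with probability at most $e^{-18d^2\iota}$. Hence $\mathfrak E$ fails with probability at most $KHe^{-3d^2\iota}\le p/2$.

\emph{The error.} Assume $\mathfrak E$, and fix $k$, $h$, $V=V_{v,A}\in\cV$ and $(x,a)$. We may assume $\phi(x,a)\ne0$, as otherwise both sides of the claim vanish. Put $\Lambda=\Lambda_h^k$ and $\Delta=w_h^k[V]-\theta_h[V]$. By \eqref{eq:linear}, the error at $(x,a)$ is $\phi(x,a)^\top\Delta$, and
\[
\Lambda\Delta=\sum_{\tau<k}\phi_h^\tau\xi_\tau-\theta_h[V].
\]
Take $u=\pm\Lambda^{-1}\phi(x,a)/b_h^k(x,a)$, with the sign of the error. Then $\|u\|^2+\sum_{\tau<k}g_\tau^2=u^\top\Lambda u=1$, and so
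\begin{equation}\label{eq:error}
\frac{|\phi(x,a)^\top\Delta|}{b_h^k(x,a)}=u^\top\Lambda\Delta\le\sum_{\tau<k}g_\tau\xi_\tau+2H\sqrt d .
\end{equation}

\emph{Rounding.} Round $(u,v,A)$ entrywise to a grid triple $(u',v',A')$, with associated sequences $g'_\tau$ and $\xi'_\tau$. Each of $u,v,A$ moves by at most $1/(8K)$ in Euclidean or Frobenius norm. Taking maxima and clipping do not increase uniform distances, so $|V-V_{v',A'}|\le\beta/(4K)$ everywhere. Therefore
\[
|\xi_\tau-\xi'_\tau|\le\frac{\beta}{2K},\qquad |g_\tau-g'_\tau|\le\frac1K,\qquad
\Big(\sum_{\tau<k}(g'_\tau)^2\Big)^{1/2}\le1+\frac1{\sqrt K}\le2 .
\]
Thus \eqref{eq:grid} applies to the rounded triple. Using also $|g_\tau|\le1$ and $|\xi'_\tau|\le H$, we get
\[
\sum_{\tau<k}g_\tau\xi_\tau=\sum_{\tau<k}\big[g'_\tau\xi'_\tau+(g_\tau-g'_\tau)\xi'_\tau+g_\tau(\xi_\tau-\xi'_\tau)\big]\le6dH\sqrt\iota+H+\frac\beta2 .
\]
Since $H+2H\sqrt d\le4dH\sqrt\iota$, the right side of \eqref{eq:error} is at most $10dH\sqrt\iota+\beta/2\le\beta$.
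\end{proof}

\subsection{Decomposing the regret}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Fix $k$ and drop it from the notation. We prove the two inequalities, together with $\wt V_h\in\cV$, by backward induction on $h$. At level $H+1$ all the functions vanish, and $0=V_{0,0}\in\cV$.

Suppose the claims hold at level $h+1$. Lemma~\ref{lem:reg} with $V=\wt V_{h+1}$ gives
\[
\min\{r_h+\Prob_h\wt V_{h+1},\,H\}\ \le\ \wt Q_h\ \le\ r_h+\Prob_h\wt V_{h+1}+2\beta b_h .
\]
The left side is at least $Q_h^*$, because $\wt V_{h+1}\ge V_{h+1}^*$ and $Q_h^*\le H$. Hence $\wt V_h\ge V_h^*$. At the greedy action $a=\wt\pi(x,h)$, the right side gives
\[
\wt V_h(x)\le(r_h+\Prob_hV_{h+1}^{\wt\pi})(x,a)+2\beta\,(b_h+\Prob_hB_{h+1})(x,a)=V_h^{\wt\pi}(x)+2\beta B_h(x).
\]
Finally, $\wt V_h\ge V_h^*\ge0$, so clipping at zero has no effect and $\wt V_h=V_{v,A}$ with $v=w_h[\wt V_{h+1}]/\beta$ and $A=\Lambda_h^{-1/2}$. Since $I\preccurlyeq\Lambda_h$, the entries of $A$ lie in $[-1,1]$ and $\|v\|\le K(H+1)/\beta\le K$. Thus $\wt V_h\in\cV$.
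\end{proof}

\subsection{Analysis for switching cost}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Split $[K]$ into blocks $\{s,\dots,t-1\}$, where $s$ is $1$ or an update, and $t$ is the next update or $K+1$. For such a block and a level $h$, put
\[
M_h=(\Lambda_h^s)^{-1/2}(\Lambda_h^t-\Lambda_h^s)(\Lambda_h^s)^{-1/2},
\qquad\text{so that}\qquad \tr M_h=\sum_{k=s}^{t-1}(z_h^k)^2 .
\]
Each $M_h$ is positive semidefinite. If $t$ is an update, then $\Lambda_h^t\not\preccurlyeq2\Lambda_h^s$ for some $h$. This $M_h$ has an eigenvalue above $1$, so $\tr M_h>1$. Summing over blocks proves the first inequality.

Episode $t-1$ either equals $s$ or is not an update, so $\Lambda_h^{t-1}\preccurlyeq2\Lambda_h^s$ for every $h$. It follows that $\Lambda_h^t\preccurlyeq\Lambda_h^{t-1}+I\preccurlyeq3\Lambda_h^s$, and the eigenvalues of $M_h$ lie in $[0,2]$. On this interval $y\le2\log(1+y)$, by concavity and $\log3>1$. Hence
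\[
\tr M_h\le2\log\det(I+M_h)=2\log\det\Lambda_h^t-2\log\det\Lambda_h^s .
\]
Summed over blocks, the right side telescopes to $2\log\det\Lambda_h^{K+1}$. This is at most $2d\log(K+1)$ because $\Lambda_h^{K+1}\preccurlyeq(K+1)I$. Summing over $h$ proves the second inequality.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:policy}, $\pi_k=\pi_{k+1}$ unless $k$ or $k+1$ is an update. So Lemma~\ref{lem:trace} gives $\Nsw\le2N\le4dH\log(K+1)$.

For the regret, put $Y_k=\sum_hz_h^k\in[0,H]$. We have $(z_h^k)^2\le z_h^k$ and $\log(K+1)\le\iota$, so Lemma~\ref{lem:trace} and Cauchy--Schwarz give
\begin{equation}\label{eq:sum}
N\le\sum_kY_k\le\sqrt{KH\cdot2dH\iota}=H\sqrt{2dK\iota}.
\end{equation}
Now let $\cF_k$ be the history up to and including $x_1^k$. By Fact~\ref{fact:azuma} with $g_k=-1$ and $\rho=K$, except with probability $e^{-\iota}\le p/2$,
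\begin{equation}\label{eq:mean}
\sum_k\E[Y_k\mid\cF_k]\le\sum_kY_k+H\sqrt{K\iota/2}\le\tfrac32H\sqrt{2dK\iota}.
\end{equation}
If $k$ is not an update, then \eqref{eq:policy} shows that $\E[Y_k\mid\cF_k]=B_1^{s(k)}(x_1^k)$. On $\mathfrak E$, Lemma~\ref{lem:opt} for the index $s(k)$ therefore bounds the regret of episode $k$ by $2\beta\,\E[Y_k\mid\cF_k]$. The regret of an update is at most $H\le\beta$. With probability at least $1-p$ both $\mathfrak E$ and \eqref{eq:mean} hold, and then by \eqref{eq:sum},
\[
\Regret(K)\le\beta N+2\beta\sum_k\E[Y_k\mid\cF_k]\le4\beta H\sqrt{2dK\iota}\le6c\sqrt{d^3H^4K\iota^2}.\qedhere
\]
\end{proof}

\section{Remark on the Normalization}\label{app:norm}

This appendix is not used in the proof. It shows that the bound on $\mu_h$ cannot be required of single states only, whatever the constant $c$.

Take $d=4$, $H=2$ and an integer $n\ge\max\{\beta,2\sqrt K\}$. There are two actions, an initial state $x_0$, $n$ good states and $n$ bad states. Set $\phi(x_0,1)=e_1/n$ and $\phi(x_0,2)=2e_2/n$. Set $\phi=e_3$ at good states and $\phi=e_4$ at bad states. Let $\theta_h=e_3$, and let $\mu_h$ give mass $e_1$ to each good state, $e_2/2$ to each bad state, and $e_3+e_4$ to $x_0$. Then $\|\mu_h(x)\|\le\sqrt d$ for every single state $x$. From $x_0$, action $1$ leads to a good state and has value $1$, while action $2$ leads to a bad state and has value $0$.

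Suppose that only action $2$ has been played at $x_0$ before episode $k$. Then the ridge estimate is zero at level $2$ and a nonnegative multiple of $e_2$ at level $1$. Consequently
\[
\wt Q_1^k(x_0,2)\ge\min\Big\{\frac{2\beta/n}{\sqrt{1+4K/n^2}},\,2\Big\}\ge\frac{\sqrt2\,\beta}{n}>\frac\beta n=\wt Q_1^k(x_0,1).
\]
By induction the algorithm always plays action $2$ at $x_0$, and its regret is $K$.

\end{document}
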